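\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}

\title{On Markov perfect equilibria with finitely many\\ local time pushes in wars of attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player wars of attrition driven by a linear diffusion with generator $A$, with a common discount rate $r$ and continuous payoffs subject to a standard growth condition. Let $f_i$ be the payoff of player $i$ when the opponent concedes. If $(A-r)f_1$ and $(A-r)f_2$ have $k<\infty$ sign changes in total, then there is a Markov perfect equilibrium in which each player randomizes only through local time, and at no more than $k$ points. The bound is attained for every $k$, and it has a version for nonsmooth payoffs. The proof rests on a variational structure of the game and selects the equilibrium by its Morse index.
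\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 91A55; secondary 60G40, 60J55, 58E05\\
\textit{key words:} war of attrition, Markovian randomized stopping times, local time, reward functional, Morse index}

\section{Introduction}

Equilibria of stopping games for a linear diffusion $X$ are usually found by guessing their form, computing the associated reward functionals and verifying the result. The candidates are stopping times
\begin{align}
\tau=\inf\bigg\{t\ge0:\ \int_0^t\psi(X_s)\,ds+\sum_{m=1}^n c_m\,l_t^{y_m}\ge E\ \text{ or }\ X_t\notin D\bigg\}, \label{eq:ansatz}
\end{align}
where $D$ is open, $E$ is exponentially distributed, $\psi$ is a piecewise regular stopping rate and $l^{y}$ is the local time at $y$, see e.g.\ \cite{BCL,CKS,CL,DGM1,EGL}. The summands $c_ml^{y_m}$ are called local time pushes. Let $A$ be the generator of $X$. Between the pushes and the jumps of $\psi$, the reward $J(x)=\Ex_x[e^{-r\tau}g(X_\tau)]$ solves $(A-r-\psi)J=-\psi g$, and the pieces are joined by finitely many pasting conditions. At a push, $J'$ has a prescribed jump. At a jump of a piecewise H\"older continuous rate, Schultz \cite{Schultz} proved that $J$ is continuously differentiable if $g$ is H\"older continuous.

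This procedure can succeed only if the game has an equilibrium of the form \eqref{eq:ansatz}. A general Markovian randomized stopping time is generated by an arbitrary Radon measure \cite{DGM1}, and its reward cannot be obtained by finitely many pastings. We ask which measures are really needed in the war of attrition. In this game player $i\in\{1,2\}$ receives $g_i$ for stopping first, and $f_i\ge g_i$ if the opponent stops first.

Equilibria in first exit times exist if the $f_i$ are $r$-superharmonic \cite{CaLe}, and under various conditions on the shape of the payoffs \cite{Attard,DFM}. In general they do not \cite[Section 7]{DGM2}. Christensen and Schultz \cite{CS} and D\'ecamps, Gensbittel and Mariotti \cite{DGM2} proved that Markovian randomized equilibria exist. Their fixed point arguments give no information on the type of the measures. The closest structural result is \cite[Theorem 2]{DGM1}, which shows that the measures of asymmetric players are essentially discrete. It assumes that $(A-r)g_i$ changes sign once and that $f_i$ is $r$-superharmonic, so it concerns games that also have pure equilibria. Symmetric games can have equilibria with genuine stopping rates \cite{GKK,Steg}. A general finiteness theorem therefore has to select an equilibrium.

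The following formal computation shows how we select it. Let $X$ be a Brownian motion and $r=0$. Suppose that player $i$, with value function $v_i$, stops at the rate $\psi_i=e^{(g_i-v_i)/\eps}$, a smoothed best reply. With $j=3-i$, the smoothed equilibrium conditions are
\[
-\tfrac12v_i''=\eps\psi_i+\psi_j\,(f_i-v_i),\qquad i=1,2.
\]
Although the payoffs of the two players are unrelated, these are the Euler--Lagrange equations of the single functional
\begin{align}
\int\Big(\tfrac12v_1'v_2'+\eps e^{(g_1-v_1)/\eps}(f_2-v_2)+\eps e^{(g_2-v_2)/\eps}(f_1-v_1)\Big)dx. \label{eq:action}
\end{align}
The equation of each player arises by varying the value of the other. After discretization, Morse theory provides a critical point whose Hessian has signature zero. For small $\eps$ this signature is the number of randomization points at which stopping benefits the opponent minus the number at which it harms the opponent. Points of the second kind can be counted from the shape of $f_1$ and $f_2$, and so all of them can.

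Our main result is Theorem \ref{thm:main}. It assumes a common discount rate, continuous payoffs and a growth condition. It gives an equilibrium of the form \eqref{eq:ansatz} with $\psi=0$ and $n\le k_1+k_2$ for both players, provided that certain alternation numbers $k_1,k_2$ are finite. The number $k_i$ is at most the number of sign changes of $(A-r)f_i$, whatever $g_i$ is, and it is also finite for many nonsmooth payoffs. The theorem also states the pasting conditions for the equilibrium rewards and shows that the bound is sharp for all $k_1,k_2$.

\section{General framework}\label{sec:model}

Let $I\subset\R$ be an open interval. Let $X$ solve
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t
\]
up to its exit time $\zeta\in(0,\infty]$ from $I$, where $\mu$ and $\sigma>0$ are locally Lipschitz continuous. We write $\PR_x$ for the law given $X_0=x$, $A=\frac12\sigma^2\partial_x^2+\mu\partial_x$ for the generator, $l^y$ for the semimartingale local time at $y$, $\eta_y$ for the hitting time of $y$ and $\tau^D$ for the exit time from $D$. We fix $r\ge0$ and assume that $X$ is transient if $r=0$. Payoffs at times $t\ge\zeta$ are zero.

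Let $\varphi_+,\varphi_-$ be the fundamental solutions of $(A-r)u=0$. Thus $\Ex_x[e^{-r\eta_y}\ind{\eta_y<\infty}]$ equals $\varphi_+(x)/\varphi_+(y)$ for $x\le y$ and $\varphi_-(x)/\varphi_-(y)$ for $x\ge y$, see \cite[Chapter II]{BS}. We set $h:=\varphi_++\varphi_-$.

Throughout, $i\in\{1,2\}$ and $j=3-i$. Let $E_1,E_2\sim\mathrm{Exp}(1)$ be such that $E_1,E_2,X$ are independent. A strategy of player $i$ is a stopping time of the usual augmentation of the filtration generated by $X$ and $E_i$. For an open set $D_i\subset I$ and a Radon measure $\lambda_i$ on $D_i$, the corresponding \emph{Markovian randomized stopping time} is
\[
\tau^{D_i,\lambda_i}:=\inf\bigg\{t\ge0:\int l_t^y\,\lambda_i(dy)\ge E_i\bigg\}\wedge\tau^{D_i}.
\]
We write $S_i:=I\setminus D_i$ and denote the set of atoms of $\lambda_i$ by $P_i$. The reward functionals are
\[
J_i(x,\tau_i,\tau_j):=\Ex_x\big[e^{-r\tau_i}g_i(X_{\tau_i})\ind{\tau_i\le\tau_j}+e^{-r\tau_j}f_i(X_{\tau_j})\ind{\tau_j<\tau_i}\big].
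\]
A pair $(\tau_1,\tau_2)$ of Markovian randomized stopping times is a \emph{Markov perfect equilibrium} if $J_i(x,\tau_i,\tau_j)\ge J_i(x,\tau,\tau_j)$ for $i=1,2$, all $x\in I$ and all strategies $\tau$ of player $i$. Our standing assumption is
\begin{align}
f_i,g_i\text{ are continuous on }I,\qquad g_i\le f_i,\qquad f_i/h\to0\text{ at both ends of }I. \tag{A}\label{A}
\end{align}
For natural boundaries, the last condition follows by dominated convergence from the assumptions $\Ex_x[\sup_te^{-rt}|f_i(X_t)|]<\infty$ and $e^{-rt}f_i(X_t)\to0$ of \cite{CS,DGM2}. Games that end at absorbing boundary points with terminal payoffs $f_i$ are covered as well: subtract from $f_i$ and $g_i$ the $r$-harmonic function with the boundary values of $f_i$.

We use a classical change of variables, cf.\ \cite{DK}. The function $s:=\varphi_+/h$ is an increasing $C^2$-diffeomorphism from $I$ onto $(0,1)$, and
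\[
(A-r)(h\cdot u\circ s)=\tfrac12\sigma^2h\,(s')^2\,u''\circ s .
\]
The Doob transform of $\PR_x$ by $h$ has density $e^{-r\tau}h(X_\tau)/h(x)$ up to any stopping time $\tau$, on $\{\tau<\zeta\}$. Under this measure $s(X)$ is a continuous martingale which tends to $0$ or $1$ as $t\nearrow\zeta$. Moreover, $J_i/h$ is the undiscounted reward for $s(X)$ with payoffs $(f_i/h)\circ s^{-1}$ and $(g_i/h)\circ s^{-1}$. The local time of $s(X)$ at $s(y)$ is $s'(y)l^y$, so pushes correspond to pushes. We may therefore work in the \emph{normalized setting}: $I=(0,1)$, $r=0$, $X$ is a continuous martingale with $X_\zeta\in\{0,1\}$, and $f_i\in C([0,1])$ vanishes at $0$ and $1$.

For $\alpha<\beta$ in $I$ let $H_{\alpha,\beta}f(x):=\Ex_x[e^{-r\tau^{(\alpha,\beta)}}f(X_{\tau^{(\alpha,\beta)}})]$. We call $(\alpha,\beta)$
\begin{align*}
&\text{a \emph{valley} of player $i$ if } f_i(x)<H_{\alpha,\beta}f_i(x)\text{ for some }x\in(\alpha,\beta),\\
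&\text{a \emph{peak} of player $i$ if } g_i(x)>H_{\alpha,\beta}f_i(x)\text{ for some }x\in(\alpha,\beta).
\end{align*}
The \emph{alternation number} $k_i$ is the supremum of all $k$ for which there are $k+1$ disjoint intervals that, from left to right, are alternately valleys and peaks of player $i$. The sequence may start with either kind, and $\sup\varnothing:=0$. The change of variables preserves $k_i$ and turns $H_{\alpha,\beta}f$ into the chord of $f$. Two conditions that make $k_i$ finite are the following.
\begin{enumerate}[(a)]
\item If $(A-r)f_i$ is a function or a signed measure with $k$ sign changes, then $k_i\le k$. Indeed, $f_i$ is not $r$-superharmonic on a valley. Since $g_i\le f_i$, it is not $r$-subharmonic on a peak.
\item Let $g_i<f_i$ on $I$. Suppose that near each end of $I$ the function $f_i$ is $r$-superharmonic, or is $r$-subharmonic, or satisfies $f_i-g_i\ge\delta h$ for some $\delta>0$. Then $k_i<\infty$, with no smoothness required. Indeed, in the normalized setting each point of $[0,1]$ has a neighborhood that contains no peak or no valley. By compactness, the length of an interval containing both is bounded below.
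\end{enumerate}

\section{Main result}

\begin{theorem}\label{thm:main}
Assume \eqref{A} and $k_1+k_2<\infty$.
\begin{enumerate}[(i)]
\item\label{ex} There is a Markov perfect equilibrium $(\tau^{D_1,\lambda_1},\tau^{D_2,\lambda_2})$ with
\[
\lambda_i=\sum_{y\in P_i}\lambda_i(\{y\})\,\delta_y\qquad\text{and}\qquad|P_i|\le k_1+k_2,\qquad i=1,2.
\]
\item\label{reg} The equilibrium in \eqref{ex} can be chosen so that its rewards $J_i$ have the following properties. The function $J_i$ is continuous, $J_i\ge g_i$ with equality on $S_i\cup P_i$, and $J_i=f_i$ on $S_j$. On $(D_1\cap D_2)\setminus P_j$ it is $C^2$ with $(A-r)J_i=0$, and
\[
J_i'(y+)-J_i'(y-)=2\lambda_j(\{y\})\big(J_i(y)-f_i(y)\big),\qquad y\in P_j\cap D_i .
\]
Smooth fit $J_i'(x)=g_i'(x)$ holds at each $x\in S_i\setminus(S_j\cup P_j)$ at which $g_i$ is differentiable. If, for both players, $g_i<f_i$, $g_i\in C^2(I)$ and the zeros of $(A-r)g_i$ are isolated, then the boundaries of $S_1$ and $S_2$ have no accumulation point in $I$.
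\item\label{sharp} The bound in \eqref{ex} is sharp. For all $n_1,n_2\in\N_0$ there is a game for Brownian motion with $r=0$ that satisfies \eqref{A}, in which the measure $f_i''$ has $n_i$ sign changes and $k_i=n_i$, and in which every Markov perfect equilibrium has $|P_1|,|P_2|\ge n_1+n_2$.
\end{enumerate}
\end{theorem}

\begin{remark*}
If $f_1,f_2$ are $r$-superharmonic, then $k_1=k_2=0$ and we recover a pure equilibrium, as in \cite{CaLe}. For arbitrary payoffs satisfying \eqref{A}, condition (b) applies once $g_i$ is replaced by $g_i-\delta h$. Hence there are always strategies with finitely many pushes and no stopping rates from which no deviation at $x$ gains more than $\delta h(x)$.

The common discount rate is what makes the equilibrium conditions variational. The existence theorem of \cite{CS} allows different rates, and we make no claim about that case.
\end{remark*}

Lemma \ref{lem:ver} is a verification result of the usual kind, cf.\ \cite{DGM1}. Lemmas \ref{lem:morse} and \ref{lem:balance} select an equilibrium of a finite game, and Lemma \ref{lem:count} counts its randomization points. Approximation by finite games is also the route taken in \cite{CS}. What is new here is the selection, which makes the count independent of the mesh.

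\begin{lemma}\label{lem:ver}
In the normalized setting, let $D_i\subset(0,1)$ be open, let $\lambda_i$ be a finite sum of point masses in $D_i$, and let $v_i\in C([0,1])$. Suppose that for $i=1,2$:
\begin{enumerate}[(V1)]
\item $v_i\ge g_i$ on $(0,1)$, with equality on $S_i\cup P_i$;
\item $v_i=f_i$ on $S_j\cup\{0,1\}$;
\item on $D_j$, the distribution $\nu_i:=-\frac12v_i''-(f_i-v_i)\lambda_j$ is a nonnegative Radon measure concentrated on $S_i$.
\end{enumerate}
Then $\tau_i:=\tau^{D_i,\lambda_i}$, $i=1,2$, form a Markov perfect equilibrium with rewards $v_1,v_2$.
\end{lemma}

\begin{proof}
Let $\eta:=\tau^{D_j}\wedge\zeta$, $\Lambda_t:=\int l^y_{t\wedge\eta}\,\lambda_j(dy)$ and
\[
Z_t:=e^{-\Lambda_t}v_i(X_{t\wedge\eta})+\int_0^te^{-\Lambda_s}f_i(X_s)\,d\Lambda_s .
\]
This process is bounded and continuous on $[0,\infty]$. By (V3), $v_i$ is locally a difference of convex functions on $D_j$. The It\^o--Tanaka formula \cite[Chapter VI]{RY} gives
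\[
dZ_t=e^{-\Lambda_t}\Big(v_i'(X_t-)\,dX_t-\int dl_t^y\,\nu_i(dy)\Big),\qquad t<\eta .
\]
By localization and bounded convergence, $Z$ is a supermartingale, and it is a martingale up to $\tau^{D_i}$.

Let $\tau$ be a strategy of player $i$. Given $X$ and $E_i$, the event $\{\tau_j\ge t\}$ has probability $e^{-\Lambda_t}$ for $t\le\eta$. Integrating over $E_j$ and using $v_i(X_\eta)=f_i(X_\eta)$, we find
\[
J_i(x,\tau,\tau_j)=\Ex_x\big[Z_\tau+e^{-\Lambda_\tau}(g_i-v_i)(X_\tau)\ind{\tau\le\eta,\ \tau<\zeta}\big]\le v_i(x).
\]
Equality holds for $\tau=\tau_i$, because $\tau_i\le\tau^{D_i}$ and $X_{\tau_i}\in S_i\cup P_i$ on $\{\tau_i<\zeta\}$.
\end{proof}

The next lemma is a finite-dimensional case of the Morse index estimate for the saddle point theorem, see \cite{LS}. We include the short proof.

\begin{lemma}\label{lem:morse}
Let $L\in\R^{n\times n}$ be symmetric and positive definite. Let $\Psi:\R^{2n}\to\R$ be smooth and bounded with bounded gradient. Then $\Phi(v_1,v_2):=\langle v_1,Lv_2\rangle+\Psi(v_1,v_2)$ has a critical point at which the Hessian has at most $n$ positive and at most $n$ negative eigenvalues.
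\end{lemma}

\begin{proof}
Let $\xi$ be a regular value of $\nabla\Phi$ with $|\xi|\le1$ and set $\Phi_\xi:=\Phi-\langle\xi,\cdot\rangle$. Since $|\nabla\Phi(v)|\to\infty$ as $|v|\to\infty$, the function $\Phi_\xi$ satisfies the Palais--Smale condition. Its critical points are nondegenerate and lie in a compact set that does not depend on $\xi$. For regular values $c<c'$, the Morse inequalities \cite{Palais} state that the rank of $H_n(\{\Phi_\xi\le c'\},\{\Phi_\xi\le c\})$ is at most the number of critical points of index $n$.

On $U^\pm:=\{(w,\pm w):w\in\R^n\}$ we have $\Phi_\xi\to\pm\infty$ at infinity. Choose a regular value $c<\inf_{U^+}\Phi_\xi$, then a closed ball $B\subset U^-$ around $0$ with $\Phi_\xi\le c$ on its boundary sphere $\partial B$, and then a regular value $c'>\max_B\Phi_\xi$. The composition of the inclusions
\[
(B,\partial B)\to(\{\Phi_\xi\le c'\},\{\Phi_\xi\le c\})\to(\R^{2n},\R^{2n}\setminus U^+)
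\]
induces an isomorphism between nontrivial groups in degree $n$. Hence $\Phi_\xi$ has a critical point with exactly $n$ negative and $n$ positive eigenvalues. By Sard's theorem we may let $\xi\to0$. Any accumulation point of these critical points has the stated property.
\end{proof}

We now describe the finite games. Let $V$ be a finite set, partitioned into $V_1$ and $V_2$. Let $L\in\R^{V\times V}$ be symmetric and positive definite, with nonpositive off-diagonal entries and $L\mathbf 1\ge0$. Thus $-L$ is the generator of a killed symmetric Markov chain. Player $i$ may stop on $V_i$, and receives $d_i(x)$ if the game is stopped at $x\in V$. For $v_1,v_2\in\R^V$ and $x\in V_i$ we set
\[
a_x:=v_i(x)-d_i(x),\qquad b_x:=d_j(x)-v_j(x),\qquad p_x:=Lv_i(x),\qquad q_x:=Lv_j(x).
\]
If $v_1,v_2$ are the values, then $a_x$ is what player $i$ loses by stopping at $x$, and $b_x$ is what the opponent gains.

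Let $G:=L^{-1}$, and let $G_{CB}$ be its submatrix with rows in $C$ and columns in $B$. We call $d\in\R^V$ \emph{generic} if, for all $B,C\subset V$ such that $G_{CB}:\R^B\to\R^C$ is not onto, $d|_C$ is not in the range of $G_{CB}$. The vectors that are not generic lie in finitely many proper subspaces.

\begin{lemma}\label{lem:balance}
Let $d_1,d_2$ be generic. Then there are $v_1,v_2\in\R^V$ such that each site $x\in V$ has one of the four types
\[
\begin{array}{llll}
\text{waiting:}&a_x>0,&b_x\ne0,&p_x=q_x=0,\\
\text{stopping:}&a_x=0,&b_x=0,&p_x>0,\\
\text{positive:}&a_x=0,&b_x>0,&p_x=0,\ q_x>0,\\
\text{negative:}&a_x=0,&b_x<0,&p_x=0,\ q_x<0,
\end{array}
\]
and such that there are as many positive as negative sites. Moreover, let $S$ be the set of stopping sites, $M_i$ the set of positive or negative sites in $V_i$, and $C_i:=S\cup M_i$. Then $G_{C_1C_2}$ is square and invertible.
\end{lemma}

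\begin{remark*}
The lemma describes an equilibrium in which player $i$ stops at rate $q_x/b_x\in(0,\infty)$ at $x\in M_i$. Exactly half of all randomization points benefit the opponent. Neither an ordering of the payoffs nor a one-dimensional state space is needed for this.
\end{remark*}

\begin{proof}
\emph{Step 1: critical points.} We use the maximum principle: if $Lw\le0$ on $\{w>0\}$, then $w\le0$. It holds because $\langle w^+,Lw^+\rangle\le\langle w^+,Lw\rangle\le0$. In particular $G\mathbf 1\ge0$.

Let $R_0:=\max_i\|d_i\|_\infty$, $R:=2R_0+\|G\mathbf 1\|_\infty+1$ and $\eps\in(0,1]$. Choose smooth, bounded, nondecreasing functions $\rho,\chi$ with bounded derivatives such that $\rho(t)=\eps e^{t/\eps}$ for $t\le R$, $\chi(t)=t$ for $|t|\le R$, and $\chi'\le1$. We apply Lemma \ref{lem:morse}, with $n=|V|$, to the following truncated version of \eqref{eq:action}:
\[
\Phi(v_1,v_2):=\langle v_1,Lv_2\rangle+\sum_{x\in V}\rho(-a_x)\chi(b_x).
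\]
Let $v^\eps$ be the resulting critical point. For $x\in V_i$, differentiation with respect to $v_j(x)$ and $v_i(x)$ gives
\[
p^\eps_x=\rho(-a_x^\eps)\chi'(b_x^\eps),\qquad q^\eps_x=\rho'(-a_x^\eps)\chi(b_x^\eps).
\]
Considering sites in $V_i$ and in $V_j$ separately, we see that $Lv_i^\eps\le\eps$ on $\{v_i^\eps>R_0\}$ and $Lv_i^\eps\ge0$ on $\{v_i^\eps<-R_0\}$. The maximum principle yields $-R_0\le v_i^\eps\le R_0+\eps G\mathbf 1$. Hence $|a_x^\eps|,|b_x^\eps|<R$, the truncations are inactive, and
\begin{align}
p_x^\eps=\eps e^{-a_x^\eps/\eps},\qquad q_x^\eps=e^{-a_x^\eps/\eps}\,b_x^\eps. \label{eq:EL}
\end{align}
The Hessian at $v^\eps$ is the quadratic form
\begin{align}
Q^\eps(\phi_1,\phi_2)=2\langle\phi_1,L\phi_2\rangle+\frac1\eps\sum_{i=1}^2\sum_{x\in V_i}\big(q_x^\eps\,\phi_i(x)^2+2p_x^\eps\,\phi_i(x)\phi_j(x)\big). \label{eq:hess}
\end{align}

\emph{Step 2: the types.} Along a sequence $\eps\to0$, $v^\eps$ converges to some $v$. Since $p^\eps$ is bounded, \eqref{eq:EL} gives $a_x\ge0$. It also gives $p_x\ge0$ and $b_xq_x\ge0$, and $p_x=q_x=0$ whenever $a_x>0$. Finally, $p^\eps_xb^\eps_x=\eps q^\eps_x$ implies $p_xb_x=0$.

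Put $C_i:=\{v_i=d_i\}$ and $B_i:=\{Lv_i\ne0\}$. The relations $p_xb_x=0$ and $q_xa_x=0$ say that $B_i\subset C_j$. We have $d_i|_{C_i}=G_{C_iB_i}(Lv_i)|_{B_i}$, so $G_{C_iB_i}$ is onto by genericity. Thus
\[
|C_1|\le|B_1|\le|C_2|\le|B_2|\le|C_1| .
\]
It follows that $B_i=C_j$ and that $G_{C_1C_2}$ is invertible. The identities $B_i=C_j$ mean that $a_x=0$ if and only if $q_x\ne0$, and that $b_x=0$ if and only if $p_x\ne0$. This leaves only the four listed types, and $C_i=S\cup M_i$.

\emph{Step 3: the signature.} By signature we mean the number of positive minus the number of negative eigenvalues. Let
\[
K:=\{(\phi_1,\phi_2):\phi_i=0\text{ on }C_i,\ i=1,2\},
\]
and let $Q_K$ be the restriction of $2\langle\phi_1,L\phi_2\rangle$ to $K$. If $(\phi_1,\phi_2)$ is in the kernel of $Q_K$, then $L\phi_i$ vanishes outside $C_j$, so $0=\phi_i|_{C_i}=G_{C_iC_j}(L\phi_i)|_{C_j}$ and $\phi_i=0$. Thus $Q_K$ is nondegenerate. It changes sign under $\phi_2\mapsto-\phi_2$, so its signature is zero. On $K^\perp$ consider
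\[
Q_0:=\sum_{i=1}^2\bigg(\sum_{x\in M_i}q_x\phi_i(x)^2+\sum_{x\in S\cap V_i}\big(q_x\phi_i(x)^2+2p_x\phi_i(x)\phi_j(x)\big)\bigg).
\]
A stopping site contributes a $2\times2$ block with determinant $-p_x^2<0$. Hence $Q_0$ is nondegenerate, and its signature is the number of positive sites minus the number of negative sites.

By \eqref{eq:EL}, $p_x^\eps/\eps$ and $q_x^\eps/\eps$ tend to zero at waiting sites, and $p_x^\eps/\eps=q_x^\eps/b_x^\eps$ stays bounded on $M_1\cup M_2$. With respect to $K\oplus K^\perp$, the form \eqref{eq:hess} therefore reads
\[
Q^\eps=\begin{pmatrix}Q_K+o(1)&O(1)\\O(1)&\eps^{-1}(Q_0+o(1))\end{pmatrix}.
\]
After the variables in $K^\perp$ are multiplied by $\sqrt\eps$, it converges to $Q_K\oplus Q_0$. For small $\eps$, $Q^\eps$ is thus nondegenerate and has the signature of $Q_0$. By Lemma \ref{lem:morse}, at most half of its eigenvalues have either sign. So this signature is zero.
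\end{proof}

We apply Lemma \ref{lem:balance} in the normalized setting. For $N\ge3$ let $V:=\{\frac1N,\dots,\frac{N-1}N\}$, let $V_1$ consist of the odd multiples of $\frac1N$, and let $V_2$ consist of the even ones. We identify $w\in\R^V$ with its piecewise affine interpolation with $w(0)=w(1)=0$, and define $L$ by
\[
-\tfrac12w''=\sum_{x\in V}Lw(x)\,\delta_x .
\]
Then $L$ has the required properties, and $G(x,y)=2(x\wedge y)(1-x\vee y)$. We choose $e_i\in\R^V$ with $Le_i>0$ and $\|e_i\|_\infty<\frac1N$, so that $e_i$ is concave and nonnegative. We put $F_i:=f_i+e_i\in C([0,1])$ and choose $d_i$ with
\begin{align}
d_i=F_i\ \text{ on }V_j,\qquad g_i-\tfrac1N<d_i<g_i\ \text{ on }V_i. \label{eq:data}
\end{align}
The vectors $d_i$ obtainable in this way form a nonempty open set, so we can take them generic. Note that $d_i<F_i$ on $V_i$.

\begin{lemma}\label{lem:count}
For these data, let $v_i$ and $M_i$ be as in Lemma \ref{lem:balance}.
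\begin{enumerate}[(i)]
\item\label{shape} The function $v_i$ is convex on every interval on which $v_i>F_i$, and concave on every interval on which $v_i<F_i$.
\item\label{number} $|M_1|=|M_2|\le k_1+k_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{shape} At $x\in V_i$ we have $Lv_i(x)=p_x\ge0$, with equality if $v_i(x)>F_i(x)$, since then $a_x>0$. At $x\in V_j$ with $v_i(x)\ne F_i(x)$, the number $Lv_i(x)=q_x$ is zero or has the sign of $b_x=F_i(x)-v_i(x)$.

\eqref{number} Write $C_1=\{x_1<\dots<x_m\}$ and $C_2=\{y_1<\dots<y_m\}$. We first recall why these sets interlace, a classical property of Green matrices \cite{GK}. Suppose that $x_{l+1}\le y_l$ for some $l$. In the first $l+1$ rows of $G_{C_1C_2}$, the columns $l,\dots,m$ are then all proportional to $(x_1,\dots,x_{l+1})$. These rows have rank at most $l$, which contradicts invertibility. Together with the symmetric argument this gives
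\[
x_l\vee y_l<x_{l+1}\wedge y_{l+1},\qquad l=1,\dots,m-1 .
\]
So the pairs $\{x_l,y_l\}$ span disjoint closed intervals. For each pair, either $x_l=y_l\in S$, or $x_l\in M_1$ and $y_l\in M_2$. In particular $|M_1|=|M_2|$, and by Lemma \ref{lem:balance} this is the total number of negative sites. It remains to show that $M_j$ contains at most $k_i$ negative sites.

Suppose that it contains $k\ge1$ of them, and let $u:=v_i-F_i$. We have $u>0$ at each of these sites. At its partner, which lies in $M_i$, we have $v_i=d_i<g_i$ and hence $u<0$. Along these $2k$ points, $u$ changes sign at least $k$ times. Hence there are $k+1$ components of $\{u\ne0\}$ with alternating signs, each negative one containing a point of $M_i$. Since $u(0)=u(1)=0$, we have $u=0$ at the endpoints of each component $(\alpha,\beta)$.

If $u>0$ on $(\alpha,\beta)$, then $v_i-e_i$ is convex there by \eqref{shape} and agrees with $f_i$ at the endpoints. Therefore
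\[
f_i<v_i-e_i\le H_{\alpha,\beta}f_i\quad\text{on }(\alpha,\beta),
\]
and $(\alpha,\beta)$ is a valley. If $u<0$ on $(\alpha,\beta)$, then $v_i$ is concave there and $v_i\ge f_i$ at the endpoints. For $y\in M_i\cap(\alpha,\beta)$ we get
\[
g_i(y)>v_i(y)\ge H_{\alpha,\beta}f_i(y),
\]
so $(\alpha,\beta)$ is a peak. If $\alpha=0$ or $\beta=1$, we shrink the interval slightly, which preserves the strict inequality at a given point. Thus $k\le k_i$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:main})]
\eqref{ex} We work in the normalized setting and mark the objects of Lemma \ref{lem:count} with a superscript $N$. Let $S_i^N$ be the set of stopping sites in $V_i^N$ and $\lambda_i^N:=\sum_{x\in M_i^N}(q_x/b_x)\delta_x$. The list of types gives
\begin{align}
-\tfrac12(v_i^N)''-(F_i^N-v_i^N)\lambda_j^N=\sum_{x\in S_i^N}p_x\delta_x\ge0\qquad\text{on }(0,1)\setminus S_j^N. \label{eq:disc}
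\end{align}

We first show that $(v_i^N)_N$ is bounded and equicontinuous. Let $\ell$ be affine and $U\subset[0,1]$ an interval. If $\ell\ge F_i^N$ on $U$, then $(v_i^N-\ell)^+$ is convex on $U$. Indeed, it is piecewise affine, it is locally convex where it is positive by Lemma \ref{lem:count} \eqref{shape}, and it has minima at its zeros. Likewise, $(\ell-v_i^N)^+$ is convex on $U$ if $\ell\le F_i^N$ there.

Let $\delta>0$. There is $C_\delta$ such that $|F_i^N(x)|\le\delta+C_\delta\min(x,1-x)$ for all $x$ and all large $N$. Taking $U=[0,1]$ and using $v_i^N(0)=v_i^N(1)=0$, we obtain the same bound for $|v_i^N|$. This gives boundedness, and equicontinuity at $0$ and $1$. For $x\in(0,1)$ choose an open interval $U\ni x$ on which $|F_i^N-f_i(x)|\le\delta$ for large $N$. The function $v_i^N$ differs by at most $\delta$ from
\[
f_i(x)+(v_i^N-f_i(x)-\delta)^+-(f_i(x)-\delta-v_i^N)^+ .
\]
The last two terms are convex and uniformly bounded on $U$, hence uniformly Lipschitz near $x$. This gives equicontinuity at $x$.

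We pass to a subsequence along which, for both players, $v_i^N\to v_i$ uniformly and $S_i^N\cup\{0,1\}$ converges in the Hausdorff metric to a compact set $\Sigma_i$. By Lemma \ref{lem:count} \eqref{number} we may also assume that
\[
\lambda_i^N=\sum_{l=1}^mc_{i,l}^N\,\delta_{y^N_{i,l}},\qquad y_{i,l}^N\to y_{i,l}\in[0,1],\qquad c_{i,l}^N\to c_{i,l}\in[0,\infty],
\]
with a fixed $m\le k_1+k_2$. Define
\[
S_i:=(0,1)\cap\big(\Sigma_i\cup\{y_{i,l}:c_{i,l}=\infty\}\big),\qquad D_i:=(0,1)\setminus S_i,\qquad\lambda_i:=\sum_{l:\ y_{i,l}\in D_i}c_{i,l}\,\delta_{y_{i,l}} .
\]
We check the conditions of Lemma \ref{lem:ver}. We have $v_i^N\ge d_i^N$ on $V_i^N$, with equality on $S_i^N\cup M_i^N$. By \eqref{eq:data} and the continuity of $g_i$, (V1) follows.

Since $v_i^N=F_i^N$ on $S_j^N\cup\{0,1\}$, we have $v_i=f_i$ on $\Sigma_j$. Let $y=y_{j,l}\in(0,1)$ with $c_{j,l}=\infty$, and suppose that $v_i(y)\ne f_i(y)$. By Lemma \ref{lem:count} \eqref{shape}, for large $N$ the bounded functions $v_i^N$ are all convex or all concave on a fixed neighborhood of $y$. Their slopes near $y$ are therefore bounded. But the jump of the slope at $y_{j,l}^N$ has modulus $2c_{j,l}^N|F_i^N-v_i^N|(y_{j,l}^N)$, which tends to infinity. This contradiction proves (V2).

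For large $N$, a given compact subset of $D_j$ contains no point of $S_j^N$ and no $y_{j,l}^N$ with $y_{j,l}\notin D_j$. So the left-hand side of \eqref{eq:disc} converges to $\nu_i$ as a distribution on $D_j$. The limit is nonnegative, hence a Radon measure, and it vanishes outside $\Sigma_i$. This is (V3), and Lemma \ref{lem:ver} proves \eqref{ex}.

\medskip
\eqref{reg} The assertions are invariant under the change of variables of Section \ref{sec:model}, so we may take $J_i=v_i$. The continuity, the relations to $g_i$ and $f_i$, the differential equation and the jump condition are contained in Lemma \ref{lem:ver} and (V1)--(V3). Near $x\in S_i\setminus(S_j\cup P_j)$ the function $v_i$ is concave by (V3), and $v_i-g_i$ has a minimum at $x$. If $g_i'(x)$ exists, then
\[
v_i'(x-)\le g_i'(x)\le v_i'(x+)\le v_i'(x-),
\]
which is smooth fit.

Under the additional assumptions, (V1) and (V2) give $S_1\cap S_2=\varnothing$. Let $x\in S_i$. Choose $U=(x,x+\delta)$ disjoint from $S_j\cup P_j$ and such that $g_i''\ne0$ on $U$. Then $v_i$ is concave on $U$ and affine on the components of $U\setminus S_i$. If $g_i''>0$ on $U$, then $v_i-g_i$ is nonnegative and strictly concave on $U$, so $S_i\cap U=\varnothing$. If $g_i''<0$ on $U$, then no component of $U\setminus S_i$ has both endpoints in $S_i$, since otherwise $v_i<g_i$ on it. In this case $S_i\cap U$ is an interval or empty. The same holds to the left of $x$, so boundary points of $S_i$ do not accumulate at $x$. As $S_i$ is closed in $I$, they do not accumulate anywhere in $I$.

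\medskip
\eqref{sharp} Let $n:=n_1+n_2$. For $n=0$ take zero payoffs. Otherwise let $X$ be a Brownian motion on $I=(0,3n)$ and $r=0$. We divide $\overline I$ into the blocks $[3m-3,3m]$, $m=1,\dots,n$. The first $n_2$ blocks get the roles $(i,j)=(1,2)$, and the others get $(i,j)=(2,1)$. In each block we name the two inner integers $y$ and $z$. We do so in such a way that adjacent blocks are mirror images of each other and the inner integers next to $3n_2$ are named $y$.

Let $f_1,f_2$ be continuous, zero on $\partial I$ and affine between consecutive integers. In a block with roles $(i,j)$ their slopes jump as follows, where the last column applies only for $m<n$:
\[
\begin{array}{c|ccc}&y&z&3m\\\hline f_i&-2&-2&-\kappa\\ f_j&-6&6&0\end{array}
\]
Then $f_1''$ has $n_1$ and $f_2''$ has $n_2$ sign changes. The function $f_i$ is the sum of a fixed Lipschitz function and $\kappa$ times a concave function with a kink at $3m$. We take $\kappa$ so large that, for each $m<n$, some affine majorant of $f_i$ on $\overline I$ touches $f_i$ only at $3m$.

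We define finite sets $T_1,T_2$ by putting, block by block, $z$ and $3m$ (if $m<n$) into $T_i$ and $y$ into $T_j$. We set
\[
g_i(3m):=f_i(3m),\qquad g_i(z):=f_i(z)-\tfrac32,\qquad g_j(y):=f_j(y)-\tfrac52,
\]
and $g_1=g_2=0$ on $\partial I$. For each player $i$, between consecutive points of $T_i\cup\partial I$ we let $g_i$ be a parabola whose second derivative is positive and so large that $g_i<f_i$ on $I\setminus T_i$. Then \eqref{A} holds.

Let $(\tau_1,\tau_2)=(\tau^{D_1,\lambda_1},\tau^{D_2,\lambda_2})$ be any Markov perfect equilibrium. Either player $i$ may postpone stopping to $\tau_i':=\inf\{t\ge\tau_i:X_t\in T_i\}$. This changes the payoff only on the event $\{\tau_i\le\tau_j,\ \tau_i<\zeta,\ X_{\tau_i}\notin T_i\}$. On the part where $\tau_i=\tau_j$, it replaces $g_i$ by the larger value $f_i$. On the rest it yields at least $g_i(X_{\tau_i'\wedge\tau_j\wedge\zeta})$, whose conditional expectation exceeds $g_i(X_{\tau_i})$ by strict convexity. So the event is null for every starting point. Starting in $S_i$, or in the support of $\lambda_i$, we conclude that
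\begin{align}
S_i\subset T_i\qquad\text{and}\qquad\lambda_i\text{ is concentrated on }T_i\cup S_j. \label{eq:tips}
\end{align}

Now fix a block with roles $(i,j)$. Suppose $m<n$ and start at $3m$. The affine majorant shows that player $i$ receives less than $g_i(3m)$ unless $X_{\tau_1\wedge\tau_2\wedge\zeta}=3m$ almost surely, that is, unless $\tau_1\wedge\tau_2=0$. Since $3m\notin S_j$, this forces $3m\in S_i$. Hence the game ends at every endpoint of a block, with payoffs $f_1,f_2$.

Within a block we may thus subtract an affine function from each player's payoffs. After a translation and possibly a reflection, the block is $[0,3]$ with $y=1$ and $z=2$, the payoffs at $0$ and $3$ vanish, and
\[
f_i(y)=f_i(z)=2,\quad g_i(z)=\tfrac12,\qquad f_j(y)=2,\quad f_j(z)=-2,\quad g_j(y)=-\tfrac12 .
\]
Let $c_i:=\lambda_i(\{z\})$, with $c_i:=\infty$ if $z\in S_i$, and define $c_j$ at $y$ in the same way. By \eqref{eq:tips}, the only other stopping possible inside the block is a push of player $j$ at $z$ when $c_i=\infty$, and a push of player $i$ at $y$ when $c_j=\infty$. Below, $\pi$ is the probability that the player considered ends the game at the starting point.
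\begin{itemize}
\item If $c_j=0$, then $c_i=\infty$. Otherwise, starting at $z$, player $i$ gets $\pi/2$ with $\pi<1$, which is less than $g_i(z)$.
\item If $c_i=\infty$, then $c_j=\infty$. Otherwise, starting at $y$, player $j$ gets $-\pi/2-(1-\pi)$ with $\pi<1$, which is less than $g_j(y)$.
\item If $c_j=\infty$, then $c_i=0$. Otherwise, starting at $z$, player $i$ gets $\pi/2+(1-\pi)$ with $\pi>0$, whereas not stopping in $(0,3)$ yields at least $1$.
\item If $c_i=0$, then $c_j=0$. Otherwise, starting at $y$, player $j$ gets $-\pi/2$ with $\pi>0$, whereas not stopping in $(0,3)$ yields at least $0$.
\end{itemize}
Each of the four hypotheses implies all the others, and together they are contradictory. Hence $0<c_i,c_j<\infty$. Both players therefore have an atom in each of the $n$ blocks. Finally, $k_i\le n_i$ by condition (a), and $k_1+k_2\ge n$ by \eqref{ex}, so $k_i=n_i$.
\end{proof}

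\end{document}
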